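# How Far Independent Admittance Errors Can Move Bus Voltages in Networks with Uniform R/X Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far concentration of the admittance matrix extends to bus voltages. The networks considered have $m$ nominally identical lines and loads that only consume power. Line admittances carry independent, centered relative errors of size at most $\epsilon$, where $\epsilon$ is below an absolute constant. Put $H=\epsilon^4\log m+\epsilon^2\log\log m$. In the linear coupled power flow model, the worst-case high-probability voltage error, relative to the largest nominal drop, is of order $\sqrt H\,e^{\Theta(H)}$ for complex relative errors and of order $\sqrt H+H$ for real ones. The upper bounds hold on every topology and extend to unequal lines with a common nominal R/X ratio. In the examples that match them, the admittance matrix is always within $10\epsilon$ of its mean, so no sharper spectral inequality can give a size-independent voltage guarantee. For each fixed small $\epsilon$, we also construct large networks whose nominal AC solution is arbitrarily close to flat, but whose actual AC equations have no solution with high probability.

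## I. Introduction

Voltage limits are checked on models whose line parameters are inexact. Talkington et al. [1] treat line admittances as bounded random variables and bound the operator norm of the resulting error in the admittance matrix. They apply these bounds to the linear coupled power flow (LCPF) model and to distances from the AC power flow manifold. They also suggest that the manifold itself concentrates, that the same scaling carries over to voltage magnitudes, and that the spectral bounds can be sharpened.

We ask how far this program can go when the demands are held fixed and the quantity of interest is the voltage at the worst bus.

*a) Proposed Approach:* In a meshed network, independent errors average to a bias of order $\epsilon^2$, and this bias differs between single and double circuits. We build networks that amplify the difference over about $\log m$ levels. For the converse, we sort the lines of an arbitrary network by the size of a Green's function and show that no network amplifies faster.

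*b) Contributions:* Assume a common nominal R/X ratio, consuming loads, and small independent centered errors.

1. *Lower bounds:* Errors of size $\epsilon$ can multiply the largest LCPF voltage drop by $m^{c\epsilon^4}$. Errors that preserve the R/X ratio can multiply it by $c\epsilon^4\log m$.
2. *Matching upper bounds:* For nominally identical lines, we find the worst-case error jointly in $\epsilon$ and $m$, up to absolute constants, including the one in the exponent.
3. *AC solvability:* For fixed $\epsilon$, nominally identical lines, R/X-preserving errors, and loads at the power factor of the lines, the largest nominal voltage deviation that guarantees solvability with high probability is of order $1/(\epsilon^4\log m)$.

The closest constructions we know come from Markov chains. Ding and Peres [2] and Hermon and Peres [3], following Benjamini [4], use the sensitivity of harmonic measure on trees to change mixing times. In [3], raising selected weights to $1+\epsilon$ gains a factor $c_\epsilon\log n$ on $n$ vertices. We borrow this mechanism. Their perturbations are real and deliberately placed, whereas ours are i.i.d. and may be complex.

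Our upper bound adapts the expansion of averaged Green's functions on $\mathbb Z^d$ due to Sigal and Bourgain [5], and the threefold gain in decay found by Kim and Lemm [6]. We apply these ideas to level sets of a Green's function, so no lattice geometry is needed. For first-order propagation of admittance uncertainty at a given operating point, see [7].

Section II states the bounds, Section III treats the AC equations, and Section IV concludes. The longer proofs are in the Appendix.

## II. Bounding Bus Voltages in the Linear Coupled Power Flow Model

Consider a connected network with $n$ load buses, $m$ lines, and no shunts. Parallel lines are allowed. Generator buses are held at voltage $1$ and merged into a reference node $0$. Let $A\in\mathbb R^{m\times n}$ be the incidence matrix with the column of node $0$ removed, and let $Y=A^\top\operatorname{diag}(w)A$.

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $\epsilon_0>0$ is a sufficiently small absolute constant.

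**Assumption 1.** The line admittances are
$$w_l=e^{-\mathrm j\varphi}\mu_l(1+\xi_l),\qquad 1/\kappa\le\mu_l\le1,\quad \varphi\in[0,\pi/2].\tag{1}$$
The errors $\xi_l\in\mathbb C$ are independent, with $\mathbb E\xi_l=0$ and $|\xi_l|\le\epsilon\le\epsilon_0$. The demand $s\in\mathbb C^n$ is nonzero and has nonnegative real and imaginary parts.

Real errors preserve the R/X ratio of a line, while complex errors can change it. In complex form, the LCPF model [1, Appendix A] gives the actual and nominal voltage drops
$$v=Y^{-1}\bar s,\qquad v^\bullet=(\mathbb EY)^{-1}\bar s,\qquad M:=\|v^\bullet\|_\infty.\tag{2}$$
The predicted voltage magnitude at bus $x$ is $1-\operatorname{Re}v_x$.

**Definition 1** (Amplification parameter). Let
$$\Lambda:=\log(16\kappa m),\qquad H:=\epsilon^4\Lambda+\epsilon^2\log(\kappa\Lambda).\tag{3}$$

We write $\nabla=\operatorname{diag}(\mu)^{1/2}A$, $\Xi=\operatorname{diag}(\xi)$, $L=\nabla^\top\nabla$, and $L_\xi=\nabla^\top(I+\Xi)\nabla$. Thus $Y=e^{-\mathrm j\varphi}L_\xi$.

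### A. An illustrative example: Radial networks

Suppose the network, including node $0$, is a tree. Then $v_x=\sum_l\bar S_l/w_l$, summed along the path from $0$ to $x$, where $S_l$ is the demand downstream of $l$. All $S_l$ lie in one quadrant, so
$$|v_x-v_x^\bullet|\le\frac{\sqrt2\,\epsilon}{1-\epsilon}\,|v_x^\bullet|.$$
The size of a radial network therefore plays no role.

### B. Lower bounds for meshed networks

Call an instance of Assumption 1 *uniform with phase $\zeta$* if:

- $\kappa=1$ and each load bus meets at most five lines;
- $s=e^{\mathrm j\varphi}P$ for a vector $P\ge0$;
- the errors are i.i.d. and equal $\pm\epsilon\zeta$ with probability $1/2$ each, where $|\zeta|=1$.

Every realization of such an instance satisfies
$$\|Y-\mathbb EY\|\le10\epsilon,\qquad \|L^{-1/2}(Y-\mathbb EY)L^{-1/2}\|\le\epsilon.\tag{4}$$
The first bound follows from row sums. The second holds because $\nabla L^{-1/2}$ is an isometry.

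**Theorem 1** (Lower bounds). *There is an absolute $m_0$ such that, for all $m\ge m_0$, $0<\epsilon\le\epsilon_0$, and $\varphi\in[0,\pi/2]$, the following hold.*

*(a) Some uniform instance with $m$ lines and phase $1$ satisfies, with probability at least $1-1/m$,*
$$\max_x\operatorname{Re}(v_x-v_x^\bullet)\ge c\,(\sqrt H+H)\,M.$$

*(b) Some uniform instance with $m$ lines satisfies, with probability at least $1-1/m$,*
$$\max_x\operatorname{Re}(v_x-v_x^\bullet)\ge c\,\sqrt H\,e^{cH}M.$$
*Its phase is $e^{\mathrm j\pi/4}$ if $H$ exceeds an absolute constant, and $1$ otherwise.*

The proof is in Appendices D and E.

*Remark.* Both error laws belong to the models of [1]. For $\varphi=\pi/4$ and $\zeta=e^{\mathrm j\pi/4}$ we have $w_l=e^{-\mathrm j\pi/4}\pm\epsilon$, so only the conductances are uncertain, as allowed in [1, Theorem 4]. For $\zeta=1$, each line is equivalent to a firm line of size $1-\epsilon$ in parallel with a line of size $2\epsilon$ that is closed with probability $1/2$. This is the contingency model of [1, Theorem 3].

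### C. Matching upper bounds

**Theorem 2** (Upper bounds on every topology). *Under Assumption 1, with probability at least $1-1/m$,*
$$\|v-v^\bullet\|_\infty\le C\sqrt H\,e^{CH}M.$$
*If the errors are real, the right side can be replaced by $C(\sqrt H+H)M$.*

The proof is in Appendices A–C. For $\kappa=1$ and $m\ge m_0$, the two theorems give the following orders for the worst-case relative error.

| Regime | Real errors | Complex errors |
|---|---|---|
| $\epsilon^2\le\frac{\log\log m}{\log m}$ | $\epsilon\sqrt{\log\log m}$ | $\epsilon\sqrt{\log\log m}$ |
| $\frac{\log\log m}{\log m}\le\epsilon^2\le\frac1{\sqrt{\log m}}$ | $\epsilon^2\sqrt{\log m}$ | $\epsilon^2\sqrt{\log m}$ |
| $\epsilon^2\ge\frac1{\sqrt{\log m}}$ | $\epsilon^4\log m$ | $m^{\Theta(\epsilon^4)}$ |

## III. Application: Solvability of the AC Power Flow Equations

Let $s=e^{\mathrm j\varphi}P$ with $P\ge0$, so that $v=L_\xi^{-1}P$. At demand $\lambda s$, with $\lambda>0$, the AC equations for the voltage phasors $u$ are
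$$u_i\,\overline{\big(L_\xi(\mathbf 1-u)\big)_i}=\lambda P_i,\qquad i=1,\dots,n.\tag{5}$$
The nominal equations are the case $\xi=0$. The next statement is standard in substance [8], [9].

**Proposition 1.** *Let $\xi$ be real. If $4\lambda\|v\|_\infty\le1$, then (5) has a solution with $\|u-\mathbf 1\|_\infty\le2\lambda\|v\|_\infty$. Moreover, every complex solution of (5) satisfies*
$$\mathbf 1-|u|\ge\lambda v.\tag{6}$$

*Proof.* The matrix $L_\xi^{-1}$ is entrywise nonnegative. Hence $d\mapsto\lambda L_\xi^{-1}(P/(\mathbf 1-d))$ maps $[0,2\lambda\|v\|_\infty]^n$ into itself, and Brouwer's theorem gives a solution $u=\mathbf 1-d$.

For any solution, put $d=\mathbf 1-|u|$. Taking real parts in (5) gives $|u_i|(L_\xi d)_i\ge\lambda P_i$. If $u_i=0$, then $(L_\xi d)_i\ge0$ directly. Thus $L_\xi d\ge0$, so $|u|\le\mathbf 1$. It follows that $L_\xi d\ge\lambda P$, which gives (6). ∎

**Theorem 3.** *Fix $0<\epsilon\le\epsilon_0$ and let $m$ be sufficiently large in terms of $\epsilon$. Each statement below about the actual equations holds with probability at least $1-1/m$.*

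*(a) For some uniform instance with phase $1$ and some $\lambda$, the nominal equations have a solution with $\|u-\mathbf 1\|_\infty\le C/(\epsilon^4\log m)$, and the actual equations have no solution.*

*(b) Consider any instance with $\kappa=1$, real errors, and $s=e^{\mathrm j\varphi}P$. If the nominal equations have a solution with $\|u-\mathbf 1\|_\infty\le c/(\epsilon^4\log m)$, then the actual equations have a solution.*

*(c) For some uniform instance with phase $e^{\mathrm j\pi/4}$ and some $\lambda$, the nominal equations have a solution with $\|u-\mathbf 1\|_\infty\le m^{-c\epsilon^4}$, and the actual equations have no solution with all $|u_i|\in[1/2,2]$.*

*Proof.* Here $H\asymp\epsilon^4\log m$ is large. For (a), Theorem 1(a) gives $\|v\|_\infty\ge c_1HM$ with an absolute $c_1>0$. Take $\lambda=2/(c_1HM)$. Proposition 1 supplies the nominal solution, and (6) rules out an actual one.

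For (b), inequality (6) at $\xi=0$ gives $\lambda M\le c/(\epsilon^4\log m)$. For small $c$, Theorem 2 then gives $4\lambda\|v\|_\infty\le1$, and Proposition 1 applies.

Part (c) is proved in Appendix F. ∎

*Remark.* The manifold estimates of [1] concern local distances in the ambient space, where demands may move along with voltages. Theorem 3(a) concerns the set of demands that can be served. Along one ray, this set can shrink by an unbounded factor even though (4) holds.

## IV. Conclusions

Under Assumption 1 with nominally identical lines, the worst-case voltage error is governed by $H$. It is unbounded as the network grows, even when the admittance matrix concentrates with no dependence on size.

This growth is asymptotic, and we have not optimized the constants. At practical tolerances and sizes $H$ is small, and the relevant statement is the upper bound $C\sqrt H\,M$.

### A. Future Work

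Theorem 2 does not cover unequal nominal R/X ratios or demands of both signs, and we have not shown that its dependence on $\kappa$ is optimal. We also leave open whether the exponent $\epsilon^4$ in Theorem 3(c) is optimal for the nonlinear equations.

## AI Usage Disclosure

This paper, including its proofs, was written by Claude, an AI model. No result relies on numerical computation.

## Appendix

### A. Weighted estimates for the nominal network

Extend vectors by zero at node $0$. For a function $f$ on the nodes and a line $l=(i,i')$, write
$$(\nabla f)_l=\sqrt{\mu_l}\,(f_i-f_{i'}),\qquad\langle f\rangle_l=\tfrac12(f_i+f_{i'}).$$
Then $\nabla(fh)=\langle f\rangle\nabla h+\langle h\rangle\nabla f$. Unlabeled sums run over lines.

Fix a bus $x$ and let $g=L^{-1}e_x$. Then $\sum\nabla g\,\nabla f=f_x$ whenever $f_0=0$. Also $0\le g\le g_x\le\kappa m$, by the maximum principle and because $g_x$ is an effective resistance.

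Let $\Pi=\nabla L^{-1}\nabla^\top$, which is an orthogonal projection. Set $D=\nabla L_\xi^{-1}e_x$, $V=\nabla v$, and $V^\bullet=\nabla v^\bullet$. The resolvent identity gives
$$D=(I+\Pi\Xi)^{-1}\nabla g,\quad V=(I+\Pi\Xi)^{-1}V^\bullet,\quad v_x-v_x^\bullet=-(V^\bullet)^\top\Xi D.\tag{7}$$

Put $\gamma_l=\langle g\rangle_l+1/m$ and define the *levels*
$$E_k=\{l:2^k\le\gamma_l<2^{k+1}\},\qquad k\in\mathbb Z.$$
They are deterministic, and at most $C\Lambda$ of them are nonempty. Let $1_k$ be the coordinate projection onto $E_k$. For $F\in\mathbb C^m$, put
$$|F|_k=2^{-k/2}\|1_kF\|_2,\qquad\|F\|_*^2=\sum_k|F|_k^2.$$

The next lemma uses classical tools of potential theory: the ground-state substitution and inequalities of Hardy and Carleson type.

**Lemma 1.**

*(a) For $t>0$, $\sum_{l:\langle g\rangle_l\le t}(\nabla g)_l^2\le4t$. In particular, $|\nabla g|_k^2\le8$.*

*(b) $|\Pi F|_k^2\le72\sum_q\min(1,2^{q-k})|F|_q^2$.*

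*(c) $\sum\gamma|V^\bullet|^2\le6M^2$.*

*Proof.* Let $W=g+t$, so that $W_0=t$, and let $\eta_l=t/(W_iW_{i'})$. Then
$$\nabla(t/W)=-\eta\nabla g,\qquad\eta\langle W\rangle=\langle t/W\rangle\le1.$$
Moreover, $\eta_l\ge1/(4t)$ whenever $\langle g\rangle_l\le t$.

(a) We have $\sum\eta(\nabla g)^2=\sum\nabla g\,\nabla(g/W)=g_x/W_x\le1$. For the second claim take $t=2^{k+1}$.

(b) We may assume that $F$ is real and $E_k$ is nonempty. Let $f=L^{-1}\nabla^\top F$, $r=f/W$, and $Q=\sum\langle W\rangle(\nabla r)^2$. Since
$$\Pi F=\nabla f=\langle W\rangle\nabla r+\langle r\rangle\nabla g,$$
we obtain $\sum F\nabla r=\sum\nabla f\,\nabla r=Q+r_x^2/2$. Cauchy–Schwarz gives $Q\le\sum F^2/\langle W\rangle$.

Next let $Q'=\sum\eta\langle r\rangle^2(\nabla g)^2$. Testing $g$ against $tr^2/W$ gives
$$0\le-\sum\eta\langle r^2\rangle(\nabla g)^2+2\sum\eta\langle W\rangle\langle r\rangle\nabla r\,\nabla g\le-Q'+2\sqrt{QQ'}.$$
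Hence $Q'\le4Q$, and
$$\sum\eta(\Pi F)^2\le(\sqrt Q+\sqrt{Q'})^2\le9\sum F^2/\langle W\rangle.$$
Take $t=2^{k+1}$, which exceeds $1/m$. Then $\eta\ge2^{-k}/8$ on $E_k$ and $\langle W\rangle\ge2^{\max(k,q)}$ on $E_q$. This proves (b).

(c) Let $f$ be $L^{-1}\operatorname{Re}s$ or $L^{-1}\operatorname{Im}s$. Then $Lf\ge0$ and $0\le f\le M$, so
$$\sum\langle g\rangle(\nabla f)^2=\sum_ig_if_i(Lf)_i-\tfrac12f_x^2\le Mf_x\le M^2.$$
Add the two inequalities, and use $|V_l^\bullet|\le2M$ for the term $1/m$ in $\gamma_l$. ∎

Part (b) for $q\ge k$, together with the symmetry of $\Pi$, gives
$$\|1_k\Pi1_q\|\le9\cdot2^{-|k-q|/2}.\tag{8}$$
Part (c) and Cauchy–Schwarz give
$$|(V^\bullet)^\top F|\le\sqrt6\,M\|F\|_*.\tag{9}$$

### B. The averaged response

**Lemma 2.** *Let the $\xi_l$ be independent, but not necessarily centered, with $|\xi_l|\le\epsilon\le\epsilon_0$. Put $b_k=\epsilon^4+\max_{l\in E_k}|\mathbb E\xi_l|^2$ for nonempty levels, $b_k=0$ otherwise, and $B=\sum_kb_k$. Let $X$ be deterministic with $\max_k|X|_k\le9$, and let $Z=(I+\Pi\Xi)^{-1}X$. Then*
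$$\max_k|\mathbb EZ|_k\le Ce^{CB},\qquad\|\mathbb E[\Xi Z]\|_*\le C\sqrt B\,e^{CB}.$$

*Proof.* Let $\mathsf Q=I-\mathbb E$, a contraction on square-integrable random vectors. From $Z=\mathbb EZ-\Pi\mathsf Q\Xi Z$ we obtain the convergent expansion
$$\mathbb E[\Xi Z]=(\mathbb E\Xi+\Sigma)\,\mathbb EZ,\qquad\Sigma=\sum_{r\ge1}(-1)^r\,\mathbb E\,\Xi(\Pi\mathsf Q\Xi)^r.$$
In $\Sigma$, each operator acts on everything to its right. We claim that
$$\|1_k\Sigma1_q\|\le C\epsilon^2\,2^{-|k-q|}.\tag{10}$$

Write $\Xi_k=\Xi1_k$. The $r$th term of $1_k\Sigma1_q$ is a sum over sequences $k=k_0,\dots,k_r=q$ of
$$\pm\,\mathbb E\,\Xi_{k_0}\Pi\mathsf Q\,\Xi_{k_1}\cdots\Pi\mathsf Q\,\Xi_{k_r}.$$
By (8), this has norm at most $\epsilon^{r+1}9^r2^{-T/2}$, where $T=\sum_i|k_i-k_{i-1}|$.

Suppose the sequence crosses some half-integer exactly once, at step $i$. Then $\{k_0,\dots,k_{i-1}\}$ and $\{k_i,\dots,k_r\}$ are disjoint. For deterministic $F$, the vector $\mathsf Q\Xi_{k_i}\cdots\Xi_{k_r}F$ therefore has conditional mean zero given the errors on the first set of levels. Each remaining factor preserves this property, so the term vanishes.

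In a nonzero term, every half-integer between $k$ and $q$ is thus crossed at least three times. Hence $T\ge3|k-q|$ and $2^{-T/2}\le2^{-|k-q|}2^{-T/6}$. Since $\sum_{d\in\mathbb Z}2^{-|d|/6}\le18$, the total is at most $2^{-|k-q|}\epsilon\sum_{r\ge1}(162\epsilon)^r$. This proves (10).

By (10), $|\Sigma F|_k\le C\epsilon^2\sum_q2^{-|k-q|/2}|F|_q$. With $a_k=|\mathbb EZ|_k^2$, Cauchy–Schwarz yields
$$|\mathbb E[\Xi Z]|_k^2\le C\sum_q2^{-|k-q|/2}b_qa_q.\tag{11}$$
Insert this into $\mathbb EZ=X-\Pi\,\mathbb E[\Xi Z]$, apply Lemma 1(b), and sum the geometric series. For an absolute $C_1$,
$$a_k\le162+C_1\sum_q\min(1,2^{(q-k)/2})\,b_qa_q.\tag{12}$$

Let $\psi_k=\exp(8C_1\sum_{q\ge k}b_q)$. Since $b_q\le2\epsilon^2$, we may assume $8C_1b_q\le\frac14\log2$. Then $\psi_q-\psi_{q+1}\ge4C_1b_q\psi_q$, and $\psi_q\le2^{(k-q)/4}\psi_k$ for $q<k$. Consequently, for small $\epsilon_0$,
$$C_1\sum_{q\ge k}b_q\psi_q\le\frac{\psi_k}4,\qquad C_1\sum_{q<k}2^{(q-k)/2}b_q\psi_q\le11C_1\epsilon^2\psi_k\le\frac{\psi_k}4.$$
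So (12) gives $\max_ka_k/\psi_k\le324$, which is the first assertion. Summing (11) over $k$ gives the second. ∎

### C. Proof of Theorem 2

Let $R$ denote a quantity of the form $Ce^{C\epsilon^2\Lambda}$, whose constants may change between occurrences.

*Step 1: Bounds for every realization.* For every $\xi$ with $\|\xi\|_\infty\le\epsilon$,
$$\|v\|_\infty\le RM,\quad\max_k|D|_k\le R,\quad\sum\gamma|V|^2\le RM^2,\quad\|D\|_\infty^2\le R\kappa.\tag{13}$$
To prove this, apply Lemma 2 to deterministic errors, for which $B\le C\epsilon^2\Lambda$. The choice $X=\nabla g$, with (7) and (9), gives the first two bounds, since $x$ is arbitrary.

For the third, let $\|F\|_*\le1$ and take $X=\Pi F$, which Lemma 1(b) permits. By (7), $V^\top F=(V^\bullet)^\top(F-\Xi Z)$. By (9) this has modulus at most $RM$, and the bound follows by duality.

For the fourth, let $l=(i,i')$. By the symmetry of $L_\xi$, the quantity $D_l/\sqrt{\mu_l}$ is the potential difference between $x$ and $0$ when a unit current passes from $i$ to $i'$. Take $i'$ as the reference node. The nominal potentials then lie in $[0,1/\mu_l]$. The first bound, applied with this reference node, shows that the actual potentials have modulus at most $R/\mu_l$. Hence $|D_l|\le2R/\sqrt{\mu_l}$.

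*Step 2: Most levels average out.* For an integer $J\ge1$, let $S=\bigcup_{|k|\le J}E_k$. Let $\mathbb E_S$ denote expectation conditional on $(\xi_l)_{l\in S}$. Treating low and high levels separately, (13) gives
$$\sum_{l\notin S}|D_lV_l|^2\le\|V\|_\infty^2\sum_{k<-J}2^k|D|_k^2+\|D\|_\infty^2\,2^{-J}\sum\gamma|V|^2\le R\kappa2^{-J}M^2.$$

Put $\tau_l=((I+\Pi\Xi)^{-1}\Pi)_{ll}$, so that $|\tau_l|\le2$. By the Sherman–Morrison formula, changing $\xi_l$ by $\delta$ divides $D_l$ by $1+\delta\tau_l$ and changes $v_x$ by $-\delta D_lV_l/(1+\delta\tau_l)$. For $|\delta|\le2\epsilon$, this change has modulus at most $4\epsilon|D_lV_l|$.

Choose $J=\lceil C(\epsilon^2\Lambda+\log(\kappa\Lambda))\rceil$ with $C$ large. At every $\xi$, the squares of these changes over $l\notin S$ then sum to at most $\nu=\epsilon^2M^2/(8\Lambda)$.

We use the following inequality [10, Theorem 6.7]. Let $f$ be a real function of independent variables, and let $f_l$ be its infimum over the $l$th variable. If $\sum_l(f-f_l)^2\le\nu$ always, then $\Pr(f-\mathbb Ef>t)\le e^{-t^2/(2\nu)}$.

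Applying it conditionally to $\pm\operatorname{Re}v_x$ and $\pm\operatorname{Im}v_x$ gives
$$\Pr\big(|v_x-\mathbb E_Sv_x|>2\epsilon M\big)\le4e^{-4\Lambda}\le m^{-2}.\tag{14}$$

*Step 3: The conditional mean.* After conditioning, the errors are still independent, and they are centered outside $2J+1$ levels. Lemma 2 therefore applies with
$$B\le(2J+1)\epsilon^2+C\epsilon^4\Lambda\le CH.$$
By (7) and (9), $|\mathbb E_Sv_x-v_x^\bullet|\le C\sqrt H\,e^{CH}M$. Since $\epsilon\le\sqrt H$, inequality (14) and a union bound over the $n\le m$ buses prove the first assertion.

*Step 4: Real errors.* Only Step 3 needs improvement. By linearity, it suffices to treat $f=L^{-1}P$, where $P$ is $\operatorname{Re}s$ or $\operatorname{Im}s$. As in (7),
$$|\mathbb E_S(L_\xi^{-1}P)_x-f_x|\le T:=\sum_l|(\nabla f)_l|\,|\mathbb E_S[\xi_lD_l]|.$$

Let $\beta_l=\epsilon$ on $S$ and $\beta_l=2\epsilon^2$ elsewhere. Then $|\mathbb E_S[\xi_lD_l]|\le\beta_l\,\mathbb E_S|D_l|$. For $l\notin S$ this follows from
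$$\xi_lD_l=\xi_lD_l^\circ-\xi_l^2\tau_l^\circ D_l,$$
where $\circ$ marks values computed with $\xi_l=0$. The first term on the right has conditional mean zero.

Let $g'=L_\xi^{-1}e_x\ge0$ and $\gamma'=\gamma+\langle g'\rangle$, so that $1/m\le\gamma'\le4\kappa m$. The proof of Lemma 1(a) applies to the actual network and gives $\sum_{\gamma_l'\le t}D_l^2\le8t$. Summing over dyadic $t$,
$$\sum_{t_1\le\gamma_l'\le t_2}D_l^2/\gamma_l'\le C\log(2t_2/t_1).$$
In particular, $\sum D^2/\gamma'\le C\Lambda$. On $S$ we have $\gamma'\ge2^{-J}$, and (13) gives $\sum_SD^2\le R2^J$. Splitting at $t_2=R2^J$ shows that $\sum_SD^2/\gamma'\le CJ$. Hence $\sum\beta^2D^2/\gamma'\le CH$.

The product rule gives
$$\sum\langle g'\rangle(\nabla f)^2=\sum_ig_i'f_iP_i-\tfrac12f_x^2+\sum\xi D\langle f\rangle\nabla f.$$
The conditional expectation of the right side is at most $M(M+T)+MT$. Adding Lemma 1(c) gives $\mathbb E_S\sum\gamma'(\nabla f)^2\le7M^2+2MT$. By Cauchy–Schwarz,
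$$T^2\le CH(7M^2+2MT).$$
Therefore $T\le C(\sqrt H+H)M$. ∎

### D. A tree that amplifies a bias

Let $\mathcal T_K$ be the binary tree whose vertices are the words $\sigma$ over $\{\pm1\}$ of length $|\sigma|\le K$. Write $o$ for its root and $d$ for its distance. Join each leaf to node $0$ by one further branch. There are fewer than $3\cdot2^K$ branches in all.

A branch from a parent to its child $+1$ is *marked* and has admittance $\rho(1+z)$. All other branches have admittance $\rho$. Assume that $|z|>0$ is below a small absolute constant and that $|\rho-1|\le3|z|$. Let $\Gamma$ be the inverse of the reduced Laplacian, and let $\Gamma^\bullet$ be its value at $(\rho,z)=(1,0)$.

Let $\rho y_k$ be the admittance from a vertex of depth $k$ to node $0$ through its own subtree. Then $y_K=1$, and if $|y_k-1|\le|z|$,
$$y_{k-1}=\frac{y_k}{1+y_k}+\frac{(1+z)y_k}{1+z+y_k}=1+\frac{y_k-1}2+\frac z4+O(|z|^2).$$
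By induction, $|y_k-1|\le|z|$ for all $k$. A current injected at $o$ divides at step $k$ in the proportions $(1\pm\theta_k)/2$, where
$$\theta_k=\frac{zy_k}{2(1+z)+(2+z)y_k}=\frac z4+O(|z|^2).\tag{15}$$
Therefore
$$\Gamma_{o\sigma}=\frac{\omega(\sigma)}{\rho\,y_{|\sigma|}},\qquad\omega(\sigma)=\prod_{k\le|\sigma|}\frac{1+\theta_k\sigma_k}2.\tag{16}$$

We also have
$$\Gamma^\bullet_{\sigma\sigma'}\le2^{-d(\sigma,\sigma')},\qquad|\Gamma_{\sigma\sigma'}|\le2\,(0.6)^{d(\sigma,\sigma')}.\tag{17}$$
Indeed, on entering a subtree that contains no source, the potential is multiplied by $1/2+O(|z|)$, and by exactly $1/2$ in the nominal tree. Together with symmetry, this reduces (17) to the diagonal entry at the last common ancestor $a$. There $\Gamma^\bullet_{aa}\le1$, and a Neumann series gives $|\Gamma_{aa}|\le2\Gamma^\bullet_{aa}$.

**Lemma 3.** *Put $h=|z|^2K$. In each case below there is a load $P$, with entries in $[0,1]$ and $\|\Gamma^\bullet P\|_\infty\le1$, that has the stated properties.*

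*(a) Suppose $z,\rho>0$ and $K$ exceeds an absolute constant. Then, on a tree of some depth $K'\le K$,*
$$(\Gamma P-\Gamma^\bullet P)_o\ge c(\sqrt h+h).$$

*(b) Suppose $\operatorname{Im}z\ge|z|/2$ and $h$ exceeds an absolute constant. Put $t=\operatorname{Im}z/4$. Then $P$ is supported on the leaves of $\mathcal T_K$, and*
$$\operatorname{Re}(\Gamma P)_o\ge e^{0.4t^2K},\qquad\sum_{|\sigma|=K}|\Gamma_{o\sigma}|\le e^{0.6t^2K}.$$

*Proof.* A unit load at every leaf produces the nominal drop $\mathbf 1$. Hence every leaf load with entries in $[0,1]$ satisfies $\|\Gamma^\bullet P\|_\infty\le1$. We will use
$$\Phi(t):=\sum_{\text{leaves }\sigma}\omega(\sigma)e^{\mathrm jt\sum_k\sigma_k}=\prod_k(\cos t+\mathrm j\theta_k\sin t).$$
In case (a), equation (15) gives $z/5\le\theta_k\le z/3$.

*Case (a) with $h<800$.* Take $K'=\min(K,\lfloor z^{-2}\rfloor)$ and $t=1/\sqrt{K'}$. On the leaves put $P_\sigma=\frac12(1+\sin(t\sum_k\sigma_k))$. Then
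$$(\Gamma^\bullet P)_o=\frac12,\qquad(\Gamma P)_o=\frac{1+\operatorname{Im}\Phi(t)}{2\rho}.$$
The modulus of $\Phi(t)$ is at least $\cos^{K'}t\ge1/2$. Its argument, $\sum_k\arctan(\theta_k\tan t)$, lies in $[z\sqrt{K'}/6,\,1]$. So the difference is at least $cz\sqrt{K'}-Cz$. This suffices, because $K'$ is large and $z\sqrt{K'}\ge c(\sqrt h+h)$.

*Case (a) with $h\ge800$.* We use the logarithm of a martingale maximal function, a standard example of bounded mean oscillation. Let $\ell(\sigma)=2^{|\sigma|}\omega(\sigma)$, and let $\ell^*(\sigma)$ be the maximum of $\ell$ on the path from $o$ to $\sigma$. Put $P_o=0$ and
$$P_\sigma=\frac14\log\frac{\ell^*(\sigma)}{\ell^*(\text{parent of }\sigma)}\in[0,\tfrac14].$$
Along a uniformly random descent from a vertex $a$, the process $\ell$ is a positive martingale. By Doob's inequality, $\log\ell^*$ increases by more than $r$ with probability at most $e^{-r}$, so its expected increase is at most $1$. Thus
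$$\sum_{\sigma\text{ in the subtree of }a}2^{-d(a,\sigma)}P_\sigma\le\tfrac12.$$
Summing over the ancestors of a vertex and using (17) gives $\|\Gamma^\bullet P\|_\infty\le1$.

On the other hand, (16), telescoping, and Pinsker's inequality in each coordinate give
$$(\Gamma P)_o\ge\frac18\sum_{\text{leaves}}\omega\log\ell^*\ge\frac18\sum_{\text{leaves}}\omega\log\ell\ge\frac1{16}\sum_k\theta_k^2\ge\frac h{400}.$$
The difference is therefore at least $h/800$.

*Case (b).* Here $\operatorname{Im}\theta_k=t+O(t^2)$, $|\theta_k|\le3t$, and $t^2K\ge h/64$. Each factor of $\Phi(-t)$ has real part $1+t^2/2+O(t^3)$, so $|\Phi(-t)|\ge e^{0.45t^2K}$. Since $\operatorname{Im}\theta_k>0$, each factor of $\Phi(t)$ has modulus at most $1$.

On the leaves put $P_\sigma=\frac12(1+\cos(t\sum_k\sigma_k+\chi))$, with $\chi$ chosen so that $e^{-\mathrm j\chi}\Phi(-t)/\rho>0$. Then
$$\operatorname{Re}(\Gamma P)_o=\operatorname{Re}\frac{2+e^{\mathrm j\chi}\Phi(t)+e^{-\mathrm j\chi}\Phi(-t)}{4\rho}\ge\frac{e^{0.45t^2K}-3}{4|\rho|}.$$
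This gives the first bound for large $h$. The second follows from (16) and
$$\tfrac12\big(|1+\theta_k|+|1-\theta_k|\big)=1+t^2/2+O(t^3).\qquad∎$$

### E. Proof of Theorem 1

When $H$ is bounded by an absolute constant, part (b) follows from part (a). We therefore use $\zeta=1$ for (a), and $\zeta=e^{\mathrm j\pi/4}$ for (b) with $H$ large. Put $\alpha=\epsilon\zeta$ and omit the common factor $e^{-\mathrm j\varphi}$ from admittances.

In each case below, the pair $(\rho,z)$ meets the hypotheses of the corresponding part of Lemma 3, with $h\asymp H$. We use the tree and the load $P$ supplied by that lemma. Unloaded buses attached to node $0$ bring the number of lines to exactly $m$.

*Case 1: $\epsilon^4\log m\ge\epsilon^2\log\log m$.* Let $K=\lfloor\frac1{100}\log_2m\rfloor$ and $N=\lceil\sqrt m\rceil$. Replace each unmarked branch by $N$ lines in series. Replace each marked branch by $2N$ pairs of parallel lines in series. This uses at most $12N2^K\le m$ lines, and each load bus meets at most five of them.

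Both kinds of branch have nominal impedance $N$. Place the demand $e^{\mathrm j\varphi}P/N$ on the tree vertices. The nominal drop is $\Gamma^\bullet P$ there and is linear along each branch, so $M\le1$.

The expected actual impedances of the two kinds differ. They are
$$\frac N{1-\alpha^2}\quad\text{(unmarked)},\qquad\frac{N(1-\alpha^2/2)}{1-\alpha^2}\quad\text{(marked)}.$$
These equal $N/\rho$ and $N/(\rho(1+z))$ for
$$\rho=1-\alpha^2,\qquad z=\frac{\alpha^2}{2-\alpha^2}.$$
Thus $h\asymp\epsilon^4\log m\asymp H$.

Each branch impedance is a sum of at most $2N$ bounded independent terms. By Hoeffding's inequality, all branch impedances are within $N^{2/3}$ of their means, except with probability at most $C2^Ke^{-cN^{1/3}}\le1/m$. We work on this event.

Eliminate the interior buses of the branches, and let $\tilde\Gamma$ be the inverse of $N$ times the resulting reduced Laplacian. Then $v=\tilde\Gamma P$ on the tree vertices. The branch admittances that define $\tilde\Gamma$ and $\Gamma$ differ by at most $Cm^{-1/6}$, and all lie within $1/2$ of $1$. Conjugating the resolvent identity by $(\Gamma^\bullet)^{1/2}$ gives
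$$|\tilde\Gamma_{\sigma\sigma'}-\Gamma_{\sigma\sigma'}|\le Cm^{-1/6}\big(\Gamma^\bullet_{\sigma\sigma}\Gamma^\bullet_{\sigma'\sigma'}\big)^{1/2}\le Cm^{-1/6}.$$
There are at most $2m^{1/100}$ tree vertices, so
$$\max_\sigma\sum_{\sigma'}|\tilde\Gamma_{\sigma\sigma'}-\Gamma_{\sigma\sigma'}|\le m^{-1/7}.\tag{18}$$
In this case $\epsilon^2\ge1/\log m$, so $h\ge c/\log m$. The error in (18) is therefore negligible next to the bounds of Lemma 3, and both claims follow at $x=o$.

*Case 2: $\epsilon^4\log m<\epsilon^2\log\log m$.* Let $K=\lfloor\log_2(\frac1{12}\log_2m)\rfloor$. Attach $\lfloor\sqrt m\rfloor$ copies of the tree to node $0$, with one line per branch and demand $e^{\mathrm j\varphi}P$ on each copy. Again $M\le1$, and each copy has at most $\frac14\log_2m$ lines.

With probability at least $m^{-1/4}$, a given copy has error $+\alpha$ on all marked lines and $-\alpha$ on all others. Some copy does so, except with probability at most $\exp(-m^{1/4}/2)\le1/m$. That copy is exactly the tree of Appendix D with
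$$\rho=1-\alpha,\qquad z=\frac{2\alpha}{1-\alpha}.$$
Here $h\asymp\epsilon^2\log\log m\asymp H$, and Lemma 3 gives both claims at its root. ∎

### F. Proof of Theorem 3(c)

For fixed $\epsilon$ and large $m$, Case 1 of Appendix E applies. Use its network with $\zeta=e^{\mathrm j\pi/4}$, and work on the event (18). Put
$$a=e^{0.4t^2K}\ge m^{c\epsilon^4},\qquad\lambda=5/a.$$
Since $M\le1$, Proposition 1 gives a nominal solution within $10/a$ of $\mathbf 1$.

Suppose the actual equations have a solution with all $|u_i|\ge1/2$. On the tree vertices, (5) gives
$$\mathbf 1-u=\lambda\tilde\Gamma(P/\bar u).$$
A leaf $\sigma$ has at most $2^k$ leaves at distance $2k$. By (17) and (18),
$$\sum_{\text{leaves }\sigma'}|\tilde\Gamma_{\sigma\sigma'}|\le2\sum_{k\ge0}0.72^k+m^{-1/7}\le8.$$
Hence $|1-u_\sigma|\le16\lambda$ and $|1/\bar u_\sigma-1|\le32\lambda$ at every leaf. Lemma 3(b) and (18) now give
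$$\operatorname{Re}(1-u_o)\ge\lambda(a-1)-32\lambda^2(a^{3/2}+1).$$
The right side tends to $5$ as $m\to\infty$. Therefore $|u_o|>2$ for large $m$. ∎
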